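# The Variance Cost of Removing Selection Bias from Many Gaussian Validation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the best of $m$ models is chosen on a validation set of size $n$, with Gaussian losses of unit variance, its validation error can be optimistic by about $\sqrt{2\log m/n}$. We ask how much variance is needed to reduce this bias to a fraction $\beta$ of that size, whatever the test errors are. For independent losses, with $m\to\infty$ and $\beta\to0$, we show that every such estimate has worst-case variance at least
$$\Big(\frac{2}{\pi^2}-o(1)\Big)\frac{\log m\cdot\log\log(1/\beta)}{n}.$$
An explicit correction, computed from the gaps between validation errors, attains this bound with the same constant when $\log(1/\beta)=o(\log m)$. In particular, bias $o(1/\sqrt n)$ costs variance $(2/\pi^2+o(1))\log m\,\log\log\log m/n$. For $1/m\le\beta\le1/100$ we also treat correlated Gaussian losses with known covariance. The same order is attainable if no loss is close to a mixture of the others, and order $\log m\,\log^2(1/\beta)/n$ is always attainable.

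## 1 Introduction

The model with the smallest validation error tends to look better than it is. Guan (2018), following Tibshirani and Tibshirani (2009), proposed two corrections that need no refitting and have bias $o(1/\sqrt n)$ for a fixed number $m$ of models. The first contrasts folds of the validation set. Its guarantee assumes that each model is either nearly tied with the best one or far from it. The second uses the randomization of Harris (2016), and it estimates the test error of a different, randomized selection rule. Heavy tuning produces many models with all kinds of gaps between them. Can bias $o(1/\sqrt n)$ be kept in that situation without changing the selection rule, and at what cost?

The mean of a selected normal population has no exactly unbiased estimate (Putter and Rubinstein, 1968), although its bias can be reduced (Venter, 1988). By Doss and Sethuraman (1989), the variance must then diverge as the bias goes to zero, but their argument gives no rate. Derumigny and Schmidt-Hieber (2023) give quantitative bias–variance bounds in other models. The closest recent work is Shah and Li (2026). For a fixed number of Gaussian candidates, they find the cost of unbiasedly evaluating the rule that selects with all but one observation, and they leave growing numbers of candidates open. Andrews et al. (2024), Zrnic and Fithian (2024) and Shi and Barber (2026) study confidence intervals for the selected mean. We know of no earlier result that gives the trade-off between bias and variance as $m$ grows.

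We determine this trade-off, with its constant, for independent Gaussian losses. No estimate with variance $O(\log m/n)$ can make the bias uniformly negligible compared with $\sqrt{\log m/n}$. On the other hand, over a range that includes bias $o(1/\sqrt n)$, the best attainable bias falls doubly exponentially in the variance allowed.

Section 2 sets up the problem and gives the estimate. Section 3 states the matching bounds, and Section 4 treats correlated losses. The proofs are in the appendix.

## 2 Test error estimation with many models

We condition on the training data. The loss vectors $(L_1,\dots,L_m)$ at the $n$ validation points are i.i.d. $N(\mathrm{Err},\Sigma)$. The vector $\mathrm{Err}\in\mathbb R^m$ of test errors is unknown, while $\Sigma$ is known and has $\Sigma_{jj}\le1$. The case $\Sigma=I$ is the model of simulations S0 and S1 in Guan (2018).

Let $Q$ be the vector of validation errors, that is, the average loss vector. The rule $\mathcal R$ picks $j^*=\arg\min_jQ_j$, breaking ties by the smallest index. Its test error is $\mathrm{Err}(\mathcal R)=E[\mathrm{Err}_{j^*}]$. Put
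$$a=\sqrt{2\log m},\qquad k=\log(1/\beta),\qquad 0<\beta<1 .$$
The bias of $Q_{j^*}$ is at most $a/\sqrt n$ in size. We say that an estimate $\widehat Q$ has *relative bias $\beta$* if
$$|E\widehat Q-\mathrm{Err}(\mathcal R)|\le\beta a/\sqrt n\quad\text{for all }\mathrm{Err}.\tag{1}$$
The estimate may use the whole error matrix and extra randomness. We study
$$V_\Sigma(\beta)=\inf_{\widehat Q\text{ satisfying }(1)}\ \sup_{\mathrm{Err}}\ n\operatorname{Var}(\widehat Q).$$

For $\Sigma=I$ we propose the following estimate.

---

**Test error estimation from the gaps**

1. Input $Q$, the level $\beta$, and a number $p\in(0,2\pi)$.
2. Form the real kernel
$$\kappa(y)=\frac1{2\pi}\int\{1-H(i\xi)\}e^{i\xi y}\,d\xi,\qquad H(z)=\exp\Big\{-\frac{3k}{\cos^p(z-\frac14)}\Big\},$$
using the principal branch of the power.
3. Sort the validation errors as $Q_{(1)}\le\dots\le Q_{(m)}$ and set $y_r=a\sqrt n\,(Q_{(r)}-Q_{(1)})$.
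4. Return
$$\widehat Q_{\rm gap}=Q_{(1)}+\frac a{\sqrt n}\Big\{\kappa(y_2)+\sum_{r=2}^m\kappa(-y_r)\Big\}.$$

---

The optimism of $Q_{j^*}$ is proportional to the density of the gap $Q_{(2)}-Q_{(1)}$ at zero, which is why a kernel appears. Our $\kappa$ is a relative of the flat-top kernels of Politis and Romano (1999). Its Laplace transform $1-H$ is designed to stay bounded on the strip $0\le\operatorname{Re}z\le\frac12$.

## 3 Bias and variance analysis for independent losses

In this section $\Sigma=I$, $m\to\infty$, and $\beta=\beta_m\to0$. The sample size $n$ is arbitrary.

### 3.1 The optimal variance

**Theorem 3.1.** *For every such sequence $\beta$,*
$$V_I(\beta)\ge\Big(\frac2{\pi^2}-o(1)\Big)\log m\cdot\log\log(1/\beta).$$
*This remains true if both the bias and the variance are considered only over $\mathrm{Err}\in[0,a/\sqrt n]^m$.*

**Theorem 3.2.** *Suppose that $\log(1/\beta)=o(\log m)$, and fix $p\in(0,2\pi)$. For large $m$, the estimate $\widehat Q_{\rm gap}$ satisfies (1) and*
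$$\sup_{\mathrm{Err}}\,n\operatorname{Var}(\widehat Q_{\rm gap})\le\Big(\frac4{\pi p}+o(1)\Big)\log m\cdot\log\log(1/\beta).$$
*Letting $p\uparrow2\pi$ slowly, we obtain*
$$V_I(\beta)=\Big(\frac2{\pi^2}+o(1)\Big)\log m\cdot\log\log(1/\beta).$$

Two consequences follow by substitution.

**Corollary 3.3.** *Let $\Sigma=I$ and $m\to\infty$.*

*(a) Any estimate whose bias is $o(1/\sqrt n)$ uniformly in $\mathrm{Err}$ has worst-case variance at least $(2/\pi^2-o(1))\log m\,\log\log\log m/n$. This is attained by taking $\beta=1/\log m$.*

*(b) Let $v\to\infty$ with $v\le0.2\log\log m$. Among estimates with worst-case variance at most $v\log m/n$, the least relative bias is $\exp\{-e^{(\pi^2/2+o(1))v}\}$.*

**Remark 3.4.** Theorem 3.1 applies to any class of loss distributions that contains the independent Gaussian ones, such as a class defined by bounded variances. Both theorems also hold with the variance replaced by $E(\widehat Q-\mathrm{Err}_{j^*})^2$. Indeed, $n\,E(Q_{j^*}-\mathrm{Err}_{j^*})^2=O(\log m)$ and $n\operatorname{Var}(Q_{j^*})\le1$, and both are of lower order.

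The constant arises as follows. Consider a group of models whose test errors exceed the winning validation error by $za/\sqrt n$. It produces near-winners with an intensity proportional to $e^{-zy}$. When $0<z<\frac12$, such a group can be hidden among the other models. The bias of any estimate then yields an analytic function on a strip of width $\frac12$, which is tiny on the real segment. Such a function stays small up to height $(2\pi)^{-1}\log\log(1/\beta)$. The estimate must therefore respond to near-ties at all frequencies up to that height, and each unit of frequency costs variance $2a^2/(\pi n)$.

### 3.2 The earlier corrections when $m$ grows

Let $\mathrm{Err}_1=0$ and $\mathrm{Err}_j=\theta a/\sqrt n$ for $j\ge2$. The largest of $m-1$ independent standard normal variables is $(1+o(1))a$, both in probability and in mean. So the optimism of $Q_{j^*}$ is $(1+o(1))a/\sqrt n$ if $0<\theta<1$, and is $o(a/\sqrt n)$ if $\theta>1$.

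By construction, the mean of Guan's $K$-fold correction equals the optimism at $\theta/\sqrt K$. For $1<\theta<\sqrt K$, the corrected estimate is therefore too large by $(1+o(1))a/\sqrt n$, which matches the worst bias of making no correction. Similarly, suppose that randomization multiplies the noise variance by $c^2>1$. For $1<\theta<c$, it raises the test error of the selection rule by $(\theta+o(1))a/\sqrt n$. These examples do not conflict with the theorems of Guan (2018), in which $m$ is fixed.

## 4 Extension to correlated losses

For $0<\delta\le1$, call $\Sigma$ *$\delta$-separated* if
$$\operatorname{Var}\Big(L_j-\sum_{l\ne j}w_lL_l\Big)\ge\delta^2$$
for every $j$ and all weights $w_l\ge0$ that sum to one. This holds if the smallest eigenvalue of $\Sigma$ is at least $\delta^2$. It also holds for any correlation matrix, possibly singular, whose off-diagonal entries are at most $1-\delta$. The condition places no restriction on the test errors.

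**Theorem 4.1.** *There is a universal constant $C$ such that the following holds whenever $\Sigma_{jj}\le1$ for all $j$ and $1/m\le\beta\le1/100$.*

*(a) If $\Sigma$ is $\delta$-separated, then $V_\Sigma(\beta)\le C\delta^{-4}\log m\cdot\log\log\{16/(\delta\beta)\}$.*

*(b) For every $\Sigma$, $V_\Sigma(\beta)\le C\log m\cdot\log^2(1/\beta)$.*

The identity matrix is $\delta$-separated. By Theorem 3.1, for fixed $\delta$ the order in (a) is therefore optimal over the class as $m\to\infty$ and $\beta\to0$. Part (b) gives bias $o(1/\sqrt n)$ with variance $O(\log m\,(\log\log m)^2/n)$ for every known covariance.

## 5 Discussion

For Gaussian losses with known covariance and many models, bias $o(1/\sqrt n)$ needs neither separated test errors nor a randomized selection rule. For independent losses we have found the exact first-order cost.

The results have three limits. First, the upper bounds use normality and a known covariance, and we have not treated cross-validation. Second, the constant $2/\pi^2$ is asymptotic and multiplies a very slowly growing function, so it should not be used as a numerical approximation. Third, without separation the worst-case dependence on $\beta$ lies between $\log\log(1/\beta)$ and $\log^2(1/\beta)$, and we do not know its order.

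## Appendix A: Proofs of Theorems 3.1, 3.2 and 4.1

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Put $X=-\sqrt n\,Q$ and $\mu=-\sqrt n\,\mathrm{Err}$, so that $X\sim N(\mu,\Sigma)$ and $j^*=\arg\max_jX_j$. Let $B(\mu)=E(X_{j^*}-\mu_{j^*})$.

Write any estimate as $\widehat Q=Q_{j^*}+\widehat B/\sqrt n$. Then (1) says that $|E\widehat B-B|\le\beta a$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\max_jX_j)\le1$, so the standard deviations of $\sqrt n\,\widehat Q$ and $\widehat B$ differ by at most 1.

When $\Sigma=I$, set $M_j=\max_{l\ne j}X_l$, $D_j=X_j-M_j$ and $u_j=M_j-\mu_j$. Given the other coordinates, $D_j$ has density $\phi(u_j+\cdot)$. Hence
$$B=\sum_jE\phi(u_j)\le\sqrt{2\log m},\qquad\sum_jE\bar\Phi(u_j)=1.\tag{2}$$

We use two lemmas. The first is a form of the classical two-constants theorem.

**Lemma A.1.** *Let $F$ be continuous on the strip $|\operatorname{Re}\zeta|\le r$ and analytic inside it. Suppose that $|F|\le1$ on the strip and $|F|\le e^{-A}$ on $[-r,r]$, where $A\ge0$. Then for real $\omega$,*
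$$|F(i\omega)|\le\exp\{-Ae^{-\pi|\omega|/(2r)}\}.$$

*Proof.* On the upper half-strip, the function
$$\log|F(x+i\omega)|+A\cos(\pi x/2r)\,e^{-\pi\omega/(2r)}$$
is subharmonic, bounded above, and nonpositive on the boundary. By the Phragmén–Lindelöf principle it is nonpositive. The lower half-strip is treated in the same way. ∎

**Lemma A.2.** *Let $u^\circ$ be the point nearest to $u$ in an interval $[c_0,c]$ containing $0$. For all real $u$ and $t$,*
$$\phi(u+t)\le\phi(u^\circ)e^{-u^\circ t},\qquad\phi(u^\circ)\le(1+c)\bar\Phi(u)+\phi(c).\tag{3}$$
*Let $s>0$, and suppose that $\int\kappa(y)e^{-zy}dy=1-H(z)$ converges absolutely for $s\operatorname{Re}z\in[c_0,c]$. Put $\kappa_s(t)=s\kappa(st)$ and $\bar\kappa(u)=\int\kappa_s(t)\phi(u+t)\,dt$. Then, with $\zeta\sim N(0,1)$,*
$$|\bar\kappa(u)-\phi(u)|\le\phi(u^\circ)\,E\big|H\{(u^\circ+i\zeta)/s\}\big|.\tag{4}$$

*Proof.* Note that $u^\circ(u-u^\circ)\ge0$. The first bound in (3) follows by taking the tangent at $u^\circ$ to the concave function $\log\phi$. The second follows from $\phi(u)\le(1+u)\bar\Phi(u)$ for $u\ge0$, and from $\phi(0)\le\frac12$.

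For (4), write $\phi(x)=(2\pi)^{-1}\int e^{w^2/2-wx}d\eta$ with $w=u^\circ+i\eta$. Fubini's theorem gives
$$\phi(u)-\bar\kappa(u)=\frac1{2\pi}\int H(w/s)\,e^{w^2/2-wu}d\eta .$$
Finally, $|e^{w^2/2-wu}|\le e^{-(u^\circ)^2/2-\eta^2/2}$. ∎

### Proof of Theorem 3.1

The proof combines sparse mixture priors (Ingster, 1997) with bounds based on higher derivatives of the likelihood (Bhattacharyya, 1946). Analytic continuation has been used for other statistical lower bounds, for example by Polyanskiy et al. (2017).

In this proof only, let $a$ be the solution of $m\phi(a)=a$. It is at most $\sqrt{2\log m}$ and is asymptotic to it. We use only means $\mu\in[-a,0]^m$.

Take estimates satisfying (1), and let $V$ be the worst-case value of $n\operatorname{Var}(\widehat Q)$. Passing to a subsequence, we may assume that $V\le\log m\log k$, since otherwise there is nothing to prove. For large $m$, the statistic $U=\widehat B/a$ satisfies
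$$|E_\mu U-B(\mu)/a|\le2\beta,\qquad E_\mu U^2\le S^2:=(\sqrt V+1)^2/a^2+16,$$
and $S^2=O(\log k)$. These bounds survive conditioning on the sufficient statistic $X$ and averaging over permutations. So we may take $U$ to be a symmetric function of $Y=aX$. It suffices to show that
$$\liminf S^2/\log k\ge\pi^{-2}.$$

Fix $0<\epsilon<1/16$ and an integer $d\ge2$. Constants $C$ may depend on $\epsilon$, $d$ and the test function chosen in Step 4, but not on $m$ or $\beta$. Throughout, $m$ is large.

**Step 1: a family of priors.** For complex $z$, define
$$\lambda_z(y)=e^{-zy-y^2/(2a^2)},\qquad w_z=\int\lambda_z=\sqrt{2\pi}\,a\,e^{a^2z^2/2}.$$
For real $z$, $\lambda_z/w_z$ is the density of $Y_j$ when $\mu_j=-az$. Also $w_1=m$. Set
$$\lambda=(1-\epsilon^2w_\epsilon/m)\lambda_1+\epsilon^2\lambda_\epsilon,\qquad g=\lambda/m,\qquad\Lambda(y)=\int_y^\infty\lambda,\qquad G=1-\Lambda/m.$$
Then $g$ is a mixture density, and its distribution function satisfies $G\le e^{-\Lambda/m}$. Locally uniformly in $y$,
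$$\lambda\to\lambda_\infty=e^{-y}+\epsilon^2e^{-\epsilon y},\qquad\Lambda\to\Lambda_\infty=e^{-y}+\epsilon e^{-\epsilon y}.$$

We have $\lambda\le2$ on $[0,\infty)$ and $(\log\lambda)'\ge-2$ on $(-\infty,1]$. Hence $\lambda\le C(1+\Lambda)$, and the substitution $s=\Lambda(y)$ gives
$$\int\lambda^2(1+\Lambda)^de^{-\Lambda/4}\,dy\le C.\tag{5}$$

Let $\mathcal S=\{\epsilon\le\operatorname{Re}z\le\frac12-\epsilon\}$. Compare $|\lambda_z|$ with $\lambda_1$ for $y\le0$ and with $\lambda_\epsilon$ for $y\ge0$. This gives, uniformly on $\mathcal S$,
$$|\lambda_z|\le C\lambda,\qquad|\lambda_z|^2/\lambda\le Ce^{-\epsilon|y|},\qquad|w_z|/m\le e^{-3a^2/8}.\tag{6}$$
So $s_z=\lambda_z/\lambda-w_z/m$ satisfies $\int s_zg=0$, $|s_z|\le C$ and $\int|s_z|^2g\le C/m$.

For $z\in\mathcal S^d$ and $t\in\mathbb C^d$, define
$$f=g\Big(1+\sum_{i=1}^dt_is_{z_i}\Big),\qquad F(y)=\int_{-\infty}^yf,$$
$$R(t,z)=\int Uf^{\otimes m}-m(m-1)\int f^2F^{m-2}.$$
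If $z$ is real and $t\in[0,1]^d$, then $f$ is the density of $Y_j$ when the $\mu_j$ are i.i.d. from a prior on $[-a,0]$. By (2), the second term of $R$ is the prior mean of $B/a$. Therefore $|R|\le2\beta$ at such $(t,z)$.

For all $z\in\mathcal S^d$ and $|t_i|\le1$, we have $\int|f|^2/g\le1+C/m$. By Cauchy–Schwarz, $|\int Uf^{\otimes m}|\le CS$ and $|F|^2\le(1+C/m)G$. Together with $|f|\le Cg$ and (5), this gives $|R|\le CS$.

**Step 2: analytic continuation.** Let $R_d(z)=\partial_{t_1}\cdots\partial_{t_d}R(0,z)$. It is continuous on $\mathcal S^d$ and analytic inside, and Cauchy's estimate gives $|R_d|\le CS$.

For real $z$ and $h\le\frac12$, the mixed difference quotient of $R$ over $[0,h]^d$ is at most $2^{d+1}\beta h^{-d}$ in size. By Cauchy's estimate again, it is within $CSh$ of $R_d(z)$. Taking $h=\beta^{1/(d+1)}$ gives
$$|R_d(z)|\le CSe^{-k/(d+1)}\quad\text{for real }z\in\mathcal S^d.$$

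Let $r=\frac14-2\epsilon$ and $\mathbf e=(1,-1,0,\dots,0)$. For each real $\eta\in[-\epsilon,\epsilon]^d$, apply Lemma A.1 to
$$\zeta\mapsto R_d(\tfrac14\mathbf 1+\zeta\mathbf e+\eta)/(CS)$$
with half-width $r$. Then apply it to $\eta_1,\dots,\eta_d$ in turn, with half-width $\epsilon$. For real $\omega$ and $\nu\in\mathbb R^d$, and with $z(\omega,\nu)=\frac14\mathbf 1+i\omega\mathbf e+i\nu$, we obtain
$$|R_d(z(\omega,\nu))|\le CS\exp\Big\{-\frac k{d+1}\exp\Big(-\frac{\pi|\omega|}{2r}-\frac{\pi\|\nu\|_1}{2\epsilon}\Big)\Big\}.$$

Put $\Omega=(1-\epsilon)(2r/\pi)\log k$. If $|\omega|\le\Omega$ and $\|\nu\|_1\le\sqrt{\log k}$, the right side is at most $CS\exp(-k^{\epsilon/2})$. A Schwartz function $\varphi$ has mass $O(1/\log k)$ outside this range of $\nu$, and $S=O(\sqrt{\log k})$. Hence
$$\sup_{|\omega|\le\Omega}\int|\varphi(\nu)|\,|R_d(z(\omega,\nu))|\,d\nu\to0.\tag{7}$$

**Step 3: the form of $R_d$.** Under $g^{\otimes m}$, take the decomposition $U=\sum_{A\subseteq\{1,\dots,m\}}U_{|A|}(Y_A)$ of Hoeffding (1948). For $l\ge1$, the function $U_l$ is symmetric and integrates to zero against $g$ in each variable. By orthogonality,
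$$S^2\ge\sum_l\binom ml m^{-l}\int U_l^2\,\lambda^{\otimes l}.\tag{8}$$
Let $c_m=m(m-1)\cdots(m-d+1)/m^d$, which tends to 1. The mixed derivative of the first term of $R$ is
$$c_m\int U_d(y)\prod_i\lambda_{z_i}(y_i)\,dy.$$

For the second term, put $h_i=\lambda_{z_i}-(w_{z_i}/m)\lambda$ and $\bar h_i(y)=\int_y^\infty h_i$. Then $f=g+\sum_it_ih_i/m$ and $F=G-\sum_it_i\bar h_i/m$. By Leibniz's rule, the mixed derivative is $(-1)^dc_m\Gamma(h_1,\dots,h_d)$, where
$$\Gamma=2\sum_{i<j}\int G^{m-d}h_ih_j\prod_{l\ne i,j}\bar h_l-2\sum_i\int A_1h_i\prod_{l\ne i}\bar h_l+\int A_2\prod_l\bar h_l,$$
$$A_1=(m-d)\,g\,G^{m-d-1},\qquad A_2=(m-d)(m-d-1)\,g^2G^{m-d-2}.$$

Thus $\Gamma=\int\prod_ih_i(y_i)\,\gamma(dy)$ for a signed measure $\gamma$ on $\mathbb R^d$. The first sum contributes singular parts, carried by the sets $\{y_i=y_j=\min_ly_l\}$. The rest of $\gamma$ has density
$$\rho(y)=-2A_1(\min_ly_l)+\int_{-\infty}^{\min_ly_l}A_2 .$$
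Since $A_1\le\lambda e^{-\Lambda/4}$ and $A_2\le\lambda^2e^{-\Lambda/4}$, (5) shows that $\int\lambda^{\otimes d}\,d|\gamma|\le C$. It also shows that $\rho$ is bounded on compact sets, uniformly in $m$.

By (6), replacing each $h_i$ with $\lambda_{z_i}$ changes $\Gamma$ by $o(1)$. So, uniformly on $\mathcal S^d$,
$$(-1)^dR_d(z)/c_m=\int\prod_i\lambda_{z_i}(y_i)\,\{(-1)^dU_d(y)\,dy-\gamma(dy)\}+o(1).\tag{9}$$

**Step 4: the size of $U_d$ near a tie.** Let
$$O=\{y\in\mathbb R^d:\max(y_1,y_2)<y_l\text{ for all }l\ge3\}.$$
Only the singular part indexed by $\{1,2\}$ meets $O$. Take a nonzero real $\chi\in C_c^\infty(O)$, and write
$$\chi(y)\,e^{\sum_iy_i/4}=\int\varphi(\nu)e^{-i\nu\cdot y}d\nu$$
with $\varphi$ a Schwartz function. Put $\chi_m=\chi e^{-\|y\|^2/(2a^2)}$.

Integrate (9), at $z=z(\omega,\nu)$, against $\varphi(\nu)$. Fubini's theorem applies by (6) and (8). Using (7), we get, uniformly for $|\omega|\le\Omega$,
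$$\int\{(-1)^dU_d-\rho\}\,\chi_m\,e^{-i\omega(y_1-y_2)}dy=2I+o(1),\qquad I=\int\chi(x,x,y')e^{-\Lambda_\infty(x)}dx\,dy',$$
where $y'=(y_3,\dots,y_d)$. The left side is the Fourier transform of
$$q(t)=\int\big[\{(-1)^dU_d-\rho\}\chi_m\big](x+t,x,y')\,dx\,dy'.$$
Plancherel's theorem therefore gives $\int q^2\ge(4I^2-o(1))\,\Omega/\pi$.

On the other hand, Cauchy–Schwarz and the local bound on $\rho$ give
$$\int q^2\le\big(\sup_tN(t)+o(1)\big)\Big\{\Big(\int_OU_d^2\,\lambda^{\otimes d}\Big)^{1/2}+C\Big\}^2,$$
where $N(t)=\int(\chi^2/\lambda_\infty^{\otimes d})(x+t,x,y')\,dx\,dy'$. Since $\Omega\to\infty$,
$$\liminf\frac1\Omega\int_OU_d^2\,\lambda^{\otimes d}\ge\frac4\pi\cdot\frac{I^2}{\sup_tN(t)}.$$

We now optimize over $\chi$. Take $\chi=\chi_0(y_2,y')\,b((y_1-y_2)/h)$. Here $\chi_0$ is smooth with compact support in $\{(x,y'):x<y_l\text{ for all }l\ge3\}$, and $b$ is a smooth bump with $0\le b\le b(0)=1$. As $h\to0$, $I$ is unchanged and $\sup_tN(t)\to N(0)$. By $L^2$ duality, the supremum of $I^2/N(0)$ over $\chi_0$ is $\int\lambda_\infty^2\Lambda_\infty^{d-2}e^{-2\Lambda_\infty}$. Hence
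$$\liminf\frac1\Omega\int_OU_d^2\,\lambda^{\otimes d}\ge\frac4\pi\int\lambda_\infty^2\Lambda_\infty^{d-2}e^{-2\Lambda_\infty}.$$

**Step 5: summing over $d$.** Permuting coordinates gives $\binom d2$ disjoint copies of $O$, and $\binom md m^{-d}\to1/d!$. Keep finitely many terms in (8), and then let their number grow. This gives
$$\liminf\frac{S^2}\Omega\ge\frac2\pi\sum_{d\ge2}\int\lambda_\infty^2\frac{\Lambda_\infty^{d-2}}{(d-2)!}e^{-2\Lambda_\infty}=\frac2\pi\int\lambda_\infty^2e^{-\Lambda_\infty}.$$
Let $\epsilon\to0$. Then $\Omega/\log k\to1/(2\pi)$. By Fatou's lemma, the lower limit of the last integral is at least $\int e^{-2y}\exp(-e^{-y})\,dy=1$. Therefore $\liminf S^2/\log k\ge\pi^{-2}$. ∎

### Proof of Theorem 3.2

Here $a=\sqrt{2\log m}$ again, and $\widehat B=\sum_j\kappa_a(D_j)$. Constants may depend on $p$.

**Step 1: the kernel.** Write $z-\frac14=x+i\xi$ and $\psi=\cos^{-p}(x+i\xi)$, so that $H=e^{-3k\psi}$. For $|x|<\pi/2$, the identity $\cos(x+i\xi)=\cos x\cosh\xi-i\sin x\sinh\xi$ gives
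$$\cos x\cosh\xi\le|\cos(x+i\xi)|\le\cosh\xi,\qquad|\arg\cos(x+i\xi)|\le\min(|x|,|\xi\tan x|).$$
So $1-H$ is analytic and decays exponentially in $|\xi|$ on $-1\le\operatorname{Re}z\le\frac32$. Shifting the contour shows that $\int\kappa(y)e^{-zy}dy=1-H(z)$, with absolute convergence, for $0\le\operatorname{Re}z\le1$.

If $0\le\operatorname{Re}z\le\frac12$, then $|\arg\psi|\le p/4<\pi/2$. With $\tau=3ke^{-p|\xi|}$, it follows that
$$|H|\le e^{-c\tau},\qquad|1-H|\le C\tau,\qquad|H'|\le C\tau e^{-c\tau}$$
for some $c>0$. Split the integrals over $\xi$ at $|\xi|=p^{-1}\log(3k)$. Plancherel's theorem then gives
$$\sup_{0\le v\le1}\int\kappa(y)^2e^{-vy}dy\le\frac{\log k}{\pi p}+C,\qquad\int y^2\kappa(y)^2dy\le C.\tag{10}$$
Carlson's inequality $\|\kappa\|_1^2\le2\pi\|\kappa\|_2\|y\kappa\|_2$ yields $\|\kappa\|_1^2=O(\sqrt{\log k})$.

If $0\le\operatorname{Re}z\le1$, then $|\psi|\le\cos^{-2\pi}(3/4)<8$, so $|H|\le e^{24k}$. If also $|\xi|\le\frac16$, then $|\arg\psi|<1$ and $|\psi|>0.9$, so $|H|\le e^{-4k/3}$.

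**Step 2: the bias.** Use Lemma A.2 with the interval $[0,a]$ and $s=a$. Since $k\to\infty$ and $k=o(a^2)$, for large $m$ and all $u$ we have
$$|\bar\kappa(u)-\phi(u)|\le\phi(u^\circ)\big(e^{-4k/3}+2e^{24k-a^2/72}\big)\le\tfrac12\beta\,\phi(u^\circ).\tag{11}$$
By (2), $\sum_jP(u_j<0)\le2$, and so
$$\sum_jE\phi(u_j^\circ)\le a+2\phi(0)+m\phi(a)\le a+2.$$
Since $E\widehat B=\sum_jE\bar\kappa(u_j)$, the bias is at most $\beta(a+2)/2\le\beta a$.

**Step 3: the variance.** By (3) and (10),
$$T:=\sum_jE\kappa_a(D_j)^2\le(a+2)\,a\Big(\frac{\log k}{\pi p}+C\Big).$$

For the cross terms, fix $j\ne l$ and condition on $M=\max_{i\ne j,l}X_i$. Put $u=M-\mu_j$ and $u'=M-\mu_l$. The variables $x=X_j-M$ and $y=X_l-M$ are independent, with densities $\phi(u+x)$ and $\phi(u'+y)$. Moreover $D_j=x-y_+$ and $D_l=y-x_+$.

Let $q=\phi(u^\circ)$, $q'=\phi(u'^\circ)$ and $W=2+\|\kappa\|_1$. On the positive half-line, the two densities are at most $q$ and $q'$. For $t\ge0$, (11) gives $|\bar\kappa(u'+t)|\le2q'$, and therefore
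$$\Big|\int_{y<0}\kappa_a(y-t)\phi(u'+y)\,dy\Big|=\Big|\bar\kappa(u'+t)-\int_{y>0}\kappa_a(y-t)\phi(u'+y)\,dy\Big|\le Wq'.$$
The same bound holds with $u,q$ in place of $u',q'$. Integrating the negative variable first, we see that each of the three quadrants with $\min(x,y)<0$ contributes at most $W^2qq'$ to $E[\kappa_a(D_j)\kappa_a(D_l)\mid M]$.

On the remaining quadrant, $j$ and $l$ are the two best models. Summed over ordered pairs, these terms contribute at most $T$, because $2st\le s^2+t^2$.

Finally, sum over ordered pairs $j\ne l$. We have $\sum E\bar\Phi(u)\bar\Phi(u')=2$ and $\sum E\bar\Phi(u)=m$. Since $\phi(a)\le1/m$, (3) gives $\sum E\,qq'=O(a^2)$. Altogether,
$$E\widehat B^2\le2T+O(a^2W^2)=(1+o(1))\frac{2a^2\log k}{\pi p},$$
uniformly in $\mu$. This is the stated bound, and Theorem 3.1 supplies the reverse inequality for $V_I(\beta)$. ∎

### Proof of Theorem 4.1

Write $X_j=\mu_j+\langle v_j,Z\rangle$, where $Z$ is standard normal and $\|v_j\|\le1$. Constants are now universal.

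**Part (a).** The vector $v_j$ is at distance at least $\delta$ from the convex hull of the others. So there is a unit vector $h_j$ with $c_{jl}:=\langle h_j,v_j-v_l\rangle\in[\delta,2]$ for all $l\ne j$. Put
$$D_j=\min_{l\ne j}\frac{X_j-X_l}{c_{jl}},\qquad d_j=\frac{\langle v_j,v_j-v_{l(j)}\rangle}{c_{j,l(j)}},$$
where $l(j)$ is the first minimizing index. Then $|d_j|\le2/\delta$, and almost surely $j^*=j$ exactly when $D_j>0$.

As in Lee et al. (2016), condition on the component $Z^j$ of $Z$ orthogonal to $h_j$. We have $D_j=\langle h_j,Z\rangle-u_j$, where $u_j$ is a Lipschitz function of $Z^j$. Also $d_j$ depends only on $Z^j$, and it equals $\langle v_j,\nabla_ZD_j\rangle$ almost everywhere. Integrating along $h_j$, and applying Stein's identity in $Z^j$, gives
$$E[\langle v_j,Z\rangle\mathbb I(D_j>0)]=E[d_j\phi(u_j)].$$
Thus $B=\sum_jE[d_j\phi(u_j)]$.

Let $k'=\log\{16/(\delta\beta)\}$, and define $\kappa$ as before but with $H(z)=\exp(-3k'/\cos z)$. On $|\operatorname{Re}z|\le1$ we have $\operatorname{Re}(1/\cos z)\ge\cos1/\cosh(\operatorname{Im}z)$. Hence on this strip
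$$|H|\le1,\qquad|1-H|\le Ck'e^{-|\operatorname{Im}z|},$$
and $|H|\le e^{-k'}$ when also $|\operatorname{Im}z|\le1$. Plancherel's theorem on the lines $\operatorname{Re}z=\pm1$ gives $\int\kappa^2e^{2|y|}dy\le C\log k'$.

Take $A=4a/\delta$, $s=3A$ and $\widehat B=\sum_jd_j\kappa_s(D_j)$. Use Lemma A.2 with the interval $[-2a,2a]$. By (3), $\sum_jE\phi(u_j^\circ)\le4a$. By (4), the bias is at most
$$\frac{8a}\delta\big(e^{-k'}+2m^{-144/\delta^2}\big)\le\beta a .$$

For the variance, let $N=\sum_le^{-A(X_{j^*}-X_l)}$, so that $N\le m$. For $l\ne j^*$,
$$\delta|D_l|\le X_{j^*}-X_l\le2|D_l|.$$
The left inequality and (3) give
$$EN\le1+\sum_lEe^{-4a|D_l|}\le1+4a\int e^{-2a|t|}dt=5.$$
The right inequality and Cauchy–Schwarz give
$$\widehat B^2\le4\delta^{-2}N\sum_j\kappa_s(D_j)^2e^{2A|D_j|}.$$

Given $Z^j$, write $N=N_j(D_j)$. The function $\log N_j$ is $2A$-Lipschitz. Since $4A+2a\le2s$, (3) yields
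$$E[N\kappa_s(D_j)^2e^{2A|D_j|}\mid Z^j]\le Cs\log k'\cdot N_j(0)\phi(u_j^\circ).$$
If $|u_j|\le2a$, integrating over $0<D_j<1/A$ shows that
$$N_j(0)\phi(u_j^\circ)\le CA\,E[N\,\mathbb I(D_j>0)\mid Z^j].$$
Otherwise $N_j(0)\phi(u_j^\circ)\le m^{-3}$. Summing over $j$, we get
$$E\widehat B^2\le C\delta^{-2}s\log k'\,(A\,EN+1)\le C\delta^{-4}a^2\log k'.$$

**Part (b).** For $y\ge0$, let $I_y$ be the number of indices $j$ that $\mathcal R$ selects when $X$ is replaced by $X-y\Sigma_{\cdot j}$. If both $j$ and $l$ are counted, adding their two defining inequalities gives $y\|v_j-v_l\|^2\le0$. The two shifted vectors then coincide, so $j=l$. Hence $I_y\in\{0,1\}$.

Let $\xi=X_{j^*}-\mu_{j^*}$. A Gaussian change of measure for each $j$ gives
$$EI_y=\Psi(y):=E\exp(-y\xi-y^2\Sigma_{j^*j^*}/2),\qquad\Psi'(0)=-B.$$
A union bound gives $Ee^{t|\xi|}\le2me^{t^2/2}$ for $t\ge0$. For $t\le a$, Jensen's inequality applied to the bound at $t=a$ gives $Ee^{t|\xi|}\le2e^{at}$. So $\Psi$ is entire, and $|\Psi(y)|\le2e^{a|y|+|y|^2}$ for complex $y$.

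Take $d=\lceil2k\rceil$, so that $10\le d\le2a^2$, and let $h=e^{-4}d/a$. Markov's inequality says that $|P'(0)|\le(2d^2/h)\sup_{[0,h]}|P|$ for polynomials $P$ of degree at most $d$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,h]$, of total variation at most $2e^4da$, such that $\int P\,d\nu=P'(0)$ for all such $P$. Set
$$\widehat B=-\int I_y\,\nu(dy).$$
Then $|\widehat B|\le2e^4da$, which gives the variance bound.

On the circle $|y|=d/a$ we have $|\Psi|\le2e^{3d}$. By Cauchy's estimate, $\Psi$ is within $4e^{-d-4}$ of its Taylor polynomial of degree $d$ on $[0,h]$. The bias is therefore at most $8de^{-d}a\le e^{-d/2}a\le\beta a$. ∎
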